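# The Exact Number of Dither Harmonics for Derivative Estimation in Multivariable Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking control (ESC) estimates the derivatives of a static map by dithering its input and demodulating its output. A recent theorem shows that all derivatives up to order $m$ can be demodulated exactly when the monomials of the dither up to degree $m$ are linearly independent. This work determines when a periodic dither of limited bandwidth can meet that condition. For $n\ge3$ parameters, a suitable dither with highest harmonic at most $N$ exists if and only if $2mN+1\ge\binom{n+m}{m}$, and then almost every choice of Fourier coefficients works. Below this threshold no estimator, linear or not, recovers all the derivatives in the worst case. For almost every such dither and sufficiently smooth maps, we also find the optimal order of the error as the amplitude tends to zero. The proof rests on a maximal rank theorem for polynomially parametrized curves.

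## I. Introduction

Extremum seeking control (ESC) optimizes a map that is known only through measurements. A small dither is added to the parameters, and the output is multiplied by a demodulation signal so that its average approximates a derivative. Modern stability analysis of ESC begins with [1], and a framework based on derivative estimates of arbitrary order was given in [2]. For multivariable maps, the usual design assigns one sinusoid to each parameter and imposes nonresonance rules on the frequencies [3].

James-Kavanaugh, McNamee, Wang, and Nili Ahmadabadi [4, Th. 1] replaced these rules with one test. For a continuous almost periodic dither $p$, demodulation signals for all derivatives of order at most $m$ exist if and only if the signals $p^\alpha$, $|\alpha|\le m$, are linearly independent. The averaged estimates then converge for $\mathcal C^m$ maps. A revised version of [4] gives incommensurate sinusoids that pass the test, but these have no common period. The bandwidth required of a periodic dither was left undetermined. It matters because, when an actuator limits the highest frequency, the averaging period is proportional to the index of the highest harmonic.

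Later work treats gradient estimation for Lipschitz maps [5] and shows that a sensor on a circular arc has an optimal gradient error quadratic in the radius [6]. In numerical analysis, Davydov and Schaback [7] related the best convergence rate of a finite stencil to its polynomial exactness.

The bandwidth question is closest to the maximal rank problem for algebraic curves. That problem was solved for general rational space curves by Hirschowitz [8], for general nonspecial curves by Ballico and Ellia [9], and for general Brill–Noether curves by Larson [10]. These theorems do not cover dithers. A trigonometric curve meets the hyperplane at infinity in at most two points, so it belongs to a special subfamily of the rational curves.

*Main Contribution:* Theorem 2 gives, for all $n\ge3$, $m$, and $N$, the generic rank of the covariance matrix used in [4]. It yields the exact least number of harmonics and the generic optimal error order. Its main ingredient is a maximal rank theorem for curves with a single point at infinity (Proposition 3). As preparation, Theorem 1 refines the test of [4] to individual differential operators and supplies matching error bounds. That step adapts the arguments of [7, Sec. 3] and [6, Lem. 1] to arbitrary almost periodic dithers.

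*Notation:* We use multi-indices $\alpha\in\mathbb Z_{\ge0}^n$. The space $\mathcal P_m$ of polynomials in $n$ variables of degree at most $m$ has dimension $o_m=\binom{n+m}{m}$. For a curve $p$, let
$$K_m(p)=\{F\in\mathcal P_m: F\circ p\equiv0\}.$$
The time average of a signal is $\langle f\rangle$, the pseudoinverse of $Q$ is $Q^+$, and the coordinate vectors are $\mathbf e_i$.

## II. Problem Statement

As usual in averaging, the parameter estimate $\theta\in\mathbb R^n$ is frozen. The output is $y(\tau)=J(\theta+ap(\tau))$, with amplitude $a\in(0,1]$.

**Assumption 1.** The cost function $J:\mathbb R^n\to\mathbb R$ is of class $\mathcal C^m$.

**Assumption 2.** The dither $p:\mathbb R\to\mathbb R^n$ is continuous and almost periodic, with $\sup_\tau\|p(\tau)\|_2\le1$.

### A. Derivative Estimates

Let $L=\sum_{|\alpha|=k}c_\alpha D^\alpha\neq0$ have constant real coefficients. A signal $h(\tau,a)$, almost periodic in $\tau$, *demodulates* $L$ if
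$$\langle h(\cdot,a)\,y\rangle\to LJ(\theta)\qquad\text{as }a\to0$$
for every $J\in\mathcal C^k$ and every $\theta$. More generally, an *estimator* is any rule that assigns a number to $a$ and the entire signal $y$.

Following [4], we form the extended dither $\rho_m=(p^\alpha)_{|\alpha|\le m}$ and its covariance $Q_m=\langle\rho_m\rho_m^T\rangle$. A nonnegative almost periodic function with zero mean vanishes identically [11, Th. 3.8]. Hence $\ker Q_m$ consists of the coefficient vectors of $K_m(p)$, and
$$\operatorname{rank}Q_m=o_m-\dim K_m(p).\tag{1}$$

### B. Dithers of Limited Bandwidth

Let $\mathcal T_N$ be the space of signals
$$p(\tau)=u_0+\sum_{j=1}^N\left(u_j\cos j\tau+u_{-j}\sin j\tau\right),\qquad u_j\in\mathbb R^n.$$
"Almost every" refers to Lebesgue measure on the coefficients. Each signal can be scaled to satisfy Assumption 2 without changing any rank or error order below. We seek the least $N$ for which some $p\in\mathcal T_N$ allows all derivatives of order at most $m$ to be demodulated.

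## III. Main Results

We first determine what a given dither can measure. Define
$$\nu(L)=\min\{\deg F:\ F\text{ is a polynomial},\ F\circ p\equiv0,\ LF(0)\ne0\},$$
with $\min\emptyset=\infty$. Always $\nu(L)\ge k$. Let $\zeta=((Lx^\alpha)(0))_{|\alpha|\le m}$, and consider the signal
$$h(\tau,a)=a^{-k}\zeta^TQ_m^+\rho_m(\tau).\tag{2}$$

**Theorem 1.** *Let $p$ satisfy Assumption 2, let $L$ have order $k$, and write $\nu=\nu(L)$.*

*(a) If $k\le m<\nu$ and $J$ satisfies Assumption 1, then (2) gives*
$$|\langle hy\rangle-LJ(\theta)|\le\frac{\sqrt{\zeta^TQ_m^+\zeta}}{m!}\,a^{m-k}\sup_{\|x\|_2\le a}\|D^mJ(\theta+x)-D^mJ(\theta)\|,$$
*where the last norm is that of $m$-linear forms.*

*(b) If $\nu<\infty$, there are $C>0$ and a bounded set $\mathcal B\subset\mathcal P_\nu$ such that, for each $a$, every estimator of $LJ(\theta)$ errs by at least $Ca^{\nu-k}$ on some $J\in\mathcal B$.*

*Consequently, $L$ can be demodulated if and only if $\nu>k$. When $k<\nu<\infty$, the optimal worst-case error over maps with bounded $\mathcal C^\nu$ norm on the unit ball about $\theta$ has order exactly $a^{\nu-k}$.*

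*Proof.* If $m<\nu$, then $\zeta\perp\ker Q_m$, so $\zeta^TQ_m^+Q_m=\zeta^T$. Therefore $\langle h\,G\circ p\rangle=a^{-k}LG(0)$ for every $G\in\mathcal P_m$. Take $G$ to be the Taylor polynomial of $x\mapsto J(\theta+ax)$, for which $LG(0)=a^kLJ(\theta)$. On the unit ball, the remainder is at most $a^m/m!$ times the supremum in (a). Since $\langle h^2\rangle=a^{-2k}\zeta^TQ_m^+\zeta$, the Cauchy–Schwarz inequality proves (a).

For (b), let $F$ attain the minimum defining $\nu$. The polynomials $J_\pm(x)=\pm a^\nu F((x-\theta)/a)$ have coefficients bounded uniformly in $a\le1$. Both produce $y\equiv0$, while $LJ_\pm(\theta)=\pm a^{\nu-k}LF(0)$.

If $\nu>k$, part (a) with $m=k$ gives a demodulation signal. If $\nu=k$, part (b) excludes one, because linear functionals converging pointwise on $\mathcal P_k$ converge uniformly on bounded sets. The last assertion follows from (b) and from (a) with $m=\nu-1$. ∎

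The condition $\nu(L)>k$ says that $L$ annihilates the degree-$k$ parts of $K_k(p)$. This is the duality behind the least interpolation space of de Boor and Ron [12]. Those parts span a space of dimension $\dim K_k(p)-\dim K_{k-1}(p)$. By (1), $\operatorname{rank}Q_m$ therefore counts the independent operators of orders $0,\dots,m$ that can be demodulated.

For $p\in\mathcal T_N$, the entries of $\rho_m$ are trigonometric polynomials of degree at most $mN$. Thus
$$\operatorname{rank}Q_m\le\min\{o_m,\ 2mN+1\}.\tag{3}$$
The main theorem says that this count is the only obstruction when $n\ge3$.

**Theorem 2.** *Let $n\ge3$ and $m,N\ge1$, and define*
$$N^*(n,m)=\left\lceil\frac{\binom{n+m}{m}-1}{2m}\right\rceil .$$

*(a) Equality holds in (3) for almost every $p\in\mathcal T_N$.*

*(b) If $N\ge N^*(n,m)$, almost every $p\in\mathcal T_N$ has demodulation signals for all $D^\alpha$ with $|\alpha|\le m$. If $N<N^*(n,m)$, no $p\in\mathcal T_N$ does. In that case, each $p$ has a derivative of order $m$ for which every estimator has worst-case error bounded away from zero, uniformly in $a$, on a bounded subset of $\mathcal P_m$.*

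*(c) Suppose $2N\ge n$, and let $M$ be the largest integer with $N\ge N^*(n,M)$. For almost every $p\in\mathcal T_N$ and all $|\alpha|\le M$, we have $\nu(D^\alpha)=M+1$. Hence the optimal worst-case error for $D^\alpha J(\theta)$ under a $\mathcal C^{M+1}$ bound has order exactly $a^{M+1-|\alpha|}$. It is attained by (2) with $m=M$.*

The proof uses the following result, which is established in the Appendix.

**Proposition 3.** *For all $n\ge3$ and $m,d\ge1$, there is a polynomial map $q:\mathbb C\to\mathbb C^n$ of degree at most $d$ with*
$$\dim K_m(q)=\max\{0,\ o_m-md-1\}.$$

We also use semicontinuity in the following form, obtained by passing to the limit in orthonormal bases.

**(S)** Let $K_\epsilon$ and $K$ be subspaces of a finite-dimensional space. If every limit of elements $F_\epsilon\in K_\epsilon$ along a sequence $\epsilon\to0$ lies in $K$, then $\dim K_\epsilon\le\dim K$ for small $\epsilon$.

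*Proof of Theorem 2.* (a) Apply Proposition 3 with $d=2N$. The minors of the linear map $F\mapsto F\circ q$ are polynomials in the coefficients of $q$, so we may take $q(s)=\sum_jc_js^j$ real. Set
$$p_\epsilon(\tau)=\sum_{j=0}^{2N}c_j\,(2/\epsilon)^j\sin^j(\tau/2)\cos^{2N-j}(\tau/2).$$
Then $p_\epsilon\in\mathcal T_N$ and $p_\epsilon(\epsilon s)\to q(s)$. By (S) and (1), equality holds in (3) for small $\epsilon$. A minor of $Q_m$ of that size is thus a nonzero polynomial in the Fourier coefficients, and it vanishes only on a null set.

(b) The inequality $N\ge N^*(n,m)$ is equivalent to $2mN+1\ge o_m$. If it holds, $K_m(p)=0$ almost everywhere and Theorem 1(a) applies. Otherwise, (3) gives a nonzero $F\in K_m(p)$ for every $p$. After multiplication by a power of $x_1$, it has degree exactly $m$. Then $\nu(D^\alpha)=m$ for some $|\alpha|=m$, and Theorem 1(b) applies.

(c) Part (a) gives $\nu(D^\alpha)\ge M+1$ almost everywhere. It remains to show that the semialgebraic set $Z=\{p:\nu(D^\alpha)>M+1\}$ is null.

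As in (b), each $p\in\mathcal T_N$ is annihilated by some $F$ of degree exactly $M+1$. For an invertible matrix $S$ and a vector $b$, the polynomial $F(Sx+b)$ annihilates $S^{-1}(p-b)$. Its $x^\alpha$ coefficient is a nonzero polynomial in $(S,b)$, since it equals $\partial_u^{|\alpha|}F(b)/\alpha!$ when all columns of $S$ equal $u$. So, for every $p$, almost every $(S,b)$ maps $p$ outside $Z$. By Fubini's theorem, some $(S,b)$ maps almost every $p$ outside $Z$. This map is an affine bijection of $\mathcal T_N$, so $Z$ is null. ∎

**Remark 1.** The formula for $N^*$ requires $n\ge3$. For $n=1$, one harmonic suffices at every order. For $n=2$, the least number is $\lceil(m+1)/2\rceil$. Indeed, each $p\in\mathcal T_N$ has a rational parametrization of degree at most $2N$, so it lies on a plane curve of degree at most $2N$. Conversely, the monomials of degree less than $2N$ in $q(s)=(s^{2N},s^{2N-1})$ have distinct degrees in $s$. The construction of $p_\epsilon$ then applies.

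**Remark 2.** Theorem 2 concerns averaged, noise-free estimates. It does not bound the condition number of $Q_m$, which affects the size of (2), and it makes no claim about closed-loop stability.

## IV. Design of Dither and Demodulation Signals

### A. Choice of Harmonics

To design an $m$-th order estimator, draw the coefficients of $p\in\mathcal T_{N^*}$ from any probability density, normalize $p$, and use (2). The procedure succeeds with probability one and needs no frequency selection rules. Table I lists some values of $N^*$.

**Table I.** Least possible highest harmonic $N^*(n,m)$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $n=3$ | 2 | 3 | 4 | 5 |
| $n=5$ | 3 | 5 | 10 | 16 |
| $n=10$ | 5 | 17 | 48 | 125 |

For comparison, the Hessian rules of [3] force the $\binom n2$ positive frequency differences to be distinct. With integer frequencies, the highest is then at least $\binom n2+1$. The optimal value is $\lceil n(n+3)/8\rceil$, which is asymptotically one quarter of that bound.

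### B. A Sensor on a Servo

The servo dither of [4] traces an arc of the unit circle, so $Q_2$ is singular. The polynomials vanishing on the arc are $F=(x^2+y^2-1)G$. For $L=\sigma(D)$, with $\sigma$ homogeneous of degree $k$,
$$LF(0)=(\sigma_{xx}+\sigma_{yy})(D)\,G(0)-LG(0).$$
Thus $\nu(L)=k+2$ when $\sigma$ is harmonic, and $\nu(L)=k$ otherwise. At every order, the servo can demodulate exactly the operators with harmonic symbol, each with optimal error order $a^2$. These include the trace-free part of the Hessian. The case $k=1$ agrees with [6].

## V. Conclusions

For $n\ge3$, the independence condition of [4] can be met by a periodic dither as soon as the response of a degree-$m$ map has as many Fourier coefficients as there are derivatives to estimate. Almost every dither with that many harmonics succeeds, and no estimator can compensate for having fewer. Finding well-conditioned dithers at the threshold is a question that we leave open.

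## Appendix: Proof of Proposition 3

We work over $\mathbb C$, and "general" means outside a proper algebraic subset. The proof follows the Horace method of [8], [13]: part of a curve is moved into a hypersurface, and polynomials are restricted to that hypersurface. The use of a quadric in dimension three and the extra condition retained when two branches collide also come from those works. Here every deformation must in addition stay within the polynomial curves.

### A. The Induction

Set
$$\mu_m=\frac{o_m-1}{m},\qquad d_m=\lceil\mu_m\rceil,\qquad g_m=md_m+1-o_m\in\{0,\dots,m-1\}.$$
Since $o_m=\prod_{i=1}^n(1+m/i)$, the sequence $\mu_m$ is strictly increasing. Choose $\psi$, its degree $\kappa$, and a vector $v$ as follows:

- For $n\ge4$, let $\psi=x_n$, $\kappa=1$, and $v=\mathbf e_1$.
- For $n=3$, with coordinates $x,y,z$, let $\psi=z-xy$, $\kappa=2$, and $v=\mathbf e_3$.

Identify $\Sigma=\{\psi=0\}$ with $\mathbb C^{n-1}$ through the first $n-1$ coordinates. A *$(d,g)$-curve* is a polynomial map $q$ of degree $d$ whose leading coefficient is a nonzero multiple of $v$, and which has distinct parameters $t_1,\dots,t_{2g}$ with $q(t_{2i-1})=q(t_{2i})\in\Sigma$.

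**Claim.** *Suppose $(d,g)=(d_m,g_m)$, or $1\le d<d_m$ and $g=0$. Then some $(d,g)$-curve satisfies*
$$\dim K_m\le\Delta:=o_m-md-1+g.$$

Here $\Delta\ge0$, with $\Delta=0$ when $d=d_m$. The Claim implies Proposition 3, because $\dim K_m\ge o_m-md-1$ always holds and the curve of degree $d_m$ serves for all $d\ge d_m$. We argue by induction on $n$ and, for fixed $n$, on $m$.

*Step 1: Initial cases.* For $m=1$ we have $d_1=n$ and $g_1=0$. Use $(t,t^2,\dots,t^d,0,\dots,0)$ with suitably permuted coordinates.

Suppose $m\ge2$ and $d\le\mu_{m-1}$, so that $g=0$. For the curve supplied at order $m-1$, composition maps $\mathcal P_{m-1}$ onto the polynomials in $t$ of degree at most $(m-1)d$. Division with remainder by the coordinate of degree $d$ shows that $\mathcal P_m$ maps onto those of degree at most $md$, as required.

For $(n,m)=(3,2)$, the cases $(d,g)=(4,0)$ and $(5,1)$ remain. In the first, use $(t,t^3,t^4)$, whose monomials of degree at most two give $1,t,\dots,t^8$. In the second, use $q=(t^2-t)(1,t^2,t^3)$, for which $q(0)=q(1)=0$. An element of $K_2(q)$ has no constant term, and its linear and quadratic parts satisfy
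$$F_1(1,t^2,t^3)=-(t^2-t)F_2(1,t^2,t^3).$$
The last factor has degree at most one and no $t$ term, so it is constant. The left side has no $t$ term, so this constant is zero. The six pairwise products of $1,t^2,t^3$ have distinct degrees, and hence $F_1=F_2=0$.

*Step 2: A family of pairs of curves.* We may now assume $m>\kappa$ and $d>\mu_{m-1}$. Put
$$d'=d_{m-\kappa},\qquad g'=g_{m-\kappa},\qquad e=d-d'.$$
Parts B and C verify that
$$0\le g\le e,\qquad g+2g'\le d'-1,\qquad e\ge2\ \text{ if }n=3.\tag{4}$$

Choose distinct $t_1,\dots,t_{d'-1}$, with Lagrange basis $\ell_j$ and $\Omega(t)=\prod_j(t-t_j)$. Choose points $P_j\in\Sigma$ with $P_{2i-1}=P_{2i}$ for $i\le g'$. For $\lambda\neq0$ and $c\in\mathbb C^n$, let
$$q(t)=\sum_{j=1}^{d'-1}P_j\ell_j(t)+(\lambda tv+c)\,\Omega(t).\tag{5}$$
Put $R_j=P_{2g'+j}$ for $j\le g$, and choose $R_{g+1},\dots,R_e\in\Sigma$ freely. Define a curve $r$ of degree $e$ in $\Sigma$ through these points:

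- For $n\ge4$, $r$ has leading coefficient $v$ and $r(j)=R_j$. It is omitted if $e=0$.
- For $n=3$, $r(s)=(s,\varrho(s),s\varrho(s))$, where the graph of $\varrho$ interpolates the $R_j$. We require their $x$-coordinates to be distinct and $\deg\varrho=e-1$.

The admissible parameters form the complement $U$ of a proper algebraic subset of an affine space.

A general member of $U$ has $K_{m-\kappa}(q)=0$. This is a rank condition, so it suffices to find one curve of the form (5) that satisfies it. The induction supplies a $(d',g')$-curve with zero kernel. Add $u(t)\prod_{j\le2g'}(t-t_j)$ to its last coordinate, where $u$ is small and general of degree $d'-1-2g'$. It remains a $(d',g')$-curve with zero kernel. The same polynomial is added to $\psi\circ q$, which then has at least $d'-1-2g'$ further distinct roots. The perturbed curve therefore has the form (5).

Given vectors $w_1,\dots,w_{g'}$, define
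$$K=\{F\in K_m(q)\cap K_m(r):\ \nabla F(P_{2i})\cdot w_i=0\ \text{ for }i\le g'\}.$$

**Lemma 4.** *On a nonempty Euclidean open subset of $U$, we have $\psi\circ q\not\equiv0$ and, for suitable $w_i$, $\dim K|_\Sigma\le\Delta$.*

Parts B and C prove this lemma. Since general parameters are dense, we can choose a member of that open set with $K_{m-\kappa}(q)=0$. If $F\in K$ vanishes on $\Sigma$, then $F=\psi G$ with $G\in K_{m-\kappa}(q)$, so $F=0$. Hence $\dim K\le\Delta$.

*Step 3: Joining the curves.* Let $q_\delta=q+\delta\sum_iw_i\ell_{2i}$. A polynomial vanishing on $q_\delta$ vanishes at both $P_{2i}$ and $P_{2i}+\delta w_i$. Taking difference quotients and using (S), we obtain
$$\dim\big(K_m(q_\delta)\cap K_m(r)\big)\le\Delta$$
for small $\delta\ne0$. Fix such a $\delta$. If $e=0$, then $q_\delta$ proves the Claim.

Otherwise, rescale the two parameters so that $q_\delta$ and $r$ both have leading coefficient $v$. Keep the names $t_j$, choose one further distinct parameter $t_{d'}$, and let $s_j$ be the parameter of $R_j$ on $r$. Let $\Lambda_\epsilon$ be the interpolant of degree less than $d$ with values $q_\delta(t_i)$ at $\epsilon^et_i$ and $R_j$ at $1-\epsilon^{d'}s_j$. Set
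$$\Gamma_\epsilon(t)=\Lambda_\epsilon(t)+v\,\epsilon^{-d'e}\prod_{i=1}^{d'}(t-\epsilon^et_i)\prod_{j=1}^e(1-t-\epsilon^{d'}s_j).$$

Consider the substitutions $t=\epsilon^es$ and $t=1-\epsilon^{d'}s$. Under the substitution belonging to its own interpolation point, each Lagrange basis polynomial tends to the corresponding basis polynomial for the $t_i$ or the $s_j$. Under the other substitution, it is $O(\epsilon^e)$ or $O(\epsilon^{d'})$. The last term tends to $v\prod_i(s-t_i)$ and $v\prod_j(s-s_j)$, respectively. Therefore
$$\Gamma_\epsilon(\epsilon^es)\to q_\delta(s),\qquad\Gamma_\epsilon(1-\epsilon^{d'}s)\to r(s).$$
By (S), $\dim K_m(\Gamma_\epsilon)\le\Delta$ for small $\epsilon$. The curve $\Gamma_\epsilon$ passes twice through each of $R_1,\dots,R_g$, so it is a $(d,g)$-curve. It remains to prove (4) and Lemma 4.

### B. The Hyperplane Case, $n\ge4$

*Numerical bounds.* For $n=4$,
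$$\mu_m-\mu_{m-1}=\frac{3m^2+17m+26}{24}>m,\qquad(d_2,d_3,d_4)=(7,12,18).$$
Replacing $n$ by $n+1$ adds $o_m/(n+1)$ to $\mu_m$. This amount is at least one and increases with $m$. Thus $d_m-d_{m-1}\ge m$ for all $n\ge4$. Together with $d>\mu_{m-1}$, this gives $0\le g\le e$.

It also follows that $d'\ge n+5m-12$ for $m\ge3$. Since $g\le m-1$ and $g'\le m-2$,
$$d'+3-g-3g'\ge n+m-2>\max\{n,m+1\}\qquad(m\ge3).\tag{6}$$
In particular, $g+3g'\le d'-1$. This also holds for $m=2$, where $d'=n$, $g'=0$, and $g\le1$. So (4) holds.

**Lemma 5.** *Let $W$ be a space of polynomials of degree at most $m$ on $\mathbb C^{n-1}$, with $\dim W>\max\{n,m+1\}$. For some $P,P',w$, the functionals*
$$f(P),\qquad\nabla f(P)\cdot w,\qquad\nabla f(P)\cdot(P'-P),\qquad f(P')$$
*are independent on $W$.*

*Proof.* Suppose $f\mapsto(f(P),\nabla f(P))$ has rank at most two for every $P$. Take independent $f_0,f_1\in W$ and a point where $f_0\neq0$ and $\nabla(f_1/f_0)\ne0$. Near that point, every ratio $f/f_0$ with $f\in W$ is constant on the local level sets of $f_1/f_0$. Restriction to a line transverse to those sets is then injective on $W$. This gives $\dim W\le m+1$, a contradiction.

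So the rank is at least three at some $P$, and the first three functionals are independent for general $P'$ and $w$. Since $\dim W>n$, some nonzero $f\in W$ has $f(P)=0$ and $\nabla f(P)=0$. For general $P'$ we have $f(P')\ne0$, so the fourth functional is independent of the others. ∎

*Proof of Lemma 4 for $n\ge4$.* Let $W_0$ consist of the polynomials of degree at most $m$ on $\Sigma$ that vanish on $r$. If $e=0$, let it consist of those with no $x_1^m$ term. In both cases $K|_\Sigma\subset W_0$. By Proposition 3 in dimension $n-1$ and a linear change of coordinates, we can fix $r$ so that
$$\dim W_0=o_m-o_{m-1}-me-1=\Delta+d'-1-g+g'.$$
This fixes the $g$ points $P_j$ that are required to lie on $r$.

Take $w_i\in\Sigma$. Every $f\in K|_\Sigma$ satisfies
$$f(P_j)=0,\qquad\nabla f(P_{2i})\cdot w_i=0,\qquad\nabla f(P_{2i})\cdot w_i'=0,\tag{7}$$
where
$$w_i'=\dot q_n(t_{2i})\,\dot q(t_{2i-1})-\dot q_n(t_{2i-1})\,\dot q(t_{2i})\in\Sigma.$$
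The last equation holds because $\nabla F(P_{2i})$ annihilates both velocities of $q$ at that point.

Apply Lemma 5 successively $g'$ times, starting with $W_0$ and passing each time to the common kernel of the four functionals. Before each application the dimension is at least $d'+3-g-3g'$, which suffices by (6). At the $i$-th application, set $P_{2i-1}=P_{2i}=P$ and $w_i=w$, and use $P'$ as one of the unassigned points, say $P_{j(i)}$. Choose the remaining $d'-1-g-3g'$ points generally, so that each lowers the dimension by one. The final dimension is $\Delta$.

It remains to make $w_i'$ nearly parallel to $P_{j(i)}-P_{2i}$. Take $\lambda=1$ and $c=\mathbf e_n$, so that $\psi\circ q=q_n=\Omega$. Let $t_{j(i)}=t_{2i-1}+\eta$, with all other parameters fixed and distinct. As $\eta\to0$, the coefficients of $\eta q$ stay bounded. Taylor's formula then gives $\eta\dot q(t_{2i-1})\to P_{j(i)}-P_{2i}$. Also, $\dot\Omega(t_{2i-1})=O(\eta)$, while $\dot\Omega(t_{2i})$ has a nonzero limit. Hence $\eta w_i'$ tends to a nonzero multiple of $P_{j(i)}-P_{2i}$.

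For small $\eta\neq0$, the solutions of (7) in $W_0$ therefore form a space of dimension at most $\Delta$. The defining equations depend continuously on the parameters, so this bound persists on a neighborhood in $U$. ∎

### C. The Quadric Case, $n=3$

*Numerical bounds.* Here $m\ge3$ and $\mu_m=(m^2+6m+11)/6$. The number $\gamma_m=g_m/m=d_m-\mu_m$ equals
$$\tfrac16,\ 0,\ \tfrac12,\ \tfrac23,\ \tfrac12,\ 0\qquad\text{for }m\equiv0,1,2,3,4,5\pmod 6.$$
We have $\lfloor\mu_{m-1}\rfloor\ge d_{m-2}+1$. This is checked directly for $m=3,4$, and follows from $\mu_{m-1}-\mu_{m-2}=(2m+3)/6>2$ for $m\ge5$. Hence $e\ge2$. Next,
$$d_m-d_{m-2}=\frac{2m+4}{3}+\gamma_m-\gamma_{m-2}>\frac{2m}{3}\ge g_m,\tag{8}$$
so $g\le e$. For $m\ge8$,
$$g+2g'\le\frac{3m}2\le\frac{m^2+2m-3}{6}\le d'-1.$$
For $m=3,\dots,7$, the triples $(g_m,g',d')$ are $(2,0,3)$, $(2,1,5)$, $(0,2,7)$, $(1,2,9)$, and $(0,0,11)$. Thus (4) holds.

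Put $B=m+2-e$. By (8), $B\ge(m+2)/3-\gamma_m+\gamma_{m-2}$. Consequently,
$$B\ge\min\{m-2,3\},\qquad\text{and}\qquad B\ge5\ \text{ if }m\equiv5\ (\mathrm{mod}\ 6),\ m\ge11.\tag{9}$$
Let $W$ be the space of polynomials $f(x,y)$ with $\deg_xf<B$, $\deg_yf<m$, and no $x^{B-1}y^{m-1}$ term. Put $\pi=d'-1-g-2g'$. Since $o_m-o_{m-2}=(m+1)^2$,
$$\dim W=mB-1=\Delta+5g'+2\pi+g.\tag{10}$$

We use three kinds of conditions, each supported on a line $x+y=\text{const}$:

- A *block* requires $f=f_x=f_y=0$ at one point, its center, and $f=0$ at two further points of the line.
- A *pair* requires $f=0$ at two points of the line.
- A *single* requires $f=0$ at one point.

**Lemma 6.** *Some choice of $g'$ blocks, $\pi$ pairs, and $g$ singles imposes independent conditions on $W$.*

*Proof.* Introduce rows numbered $0,\dots,m-1$. Row $2i$ is the line $y=i$, and row $2i+1$ is the line $y=i+\eta$. Give each row $B$ slots, except the last, which has $B-1$.

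Each point condition occupies one slot in its row. A block centered on row $2i<m-1$ uses two slots there, for $f$ and $f_x$, and one slot in row $2i+1$, for $f_y$. Its further points will occupy two other distinct rows. The two points of a pair will also occupy distinct rows. Different blocks, pairs, and singles are given different values of $x+y$, independent of $\eta$.

*Placing the blocks.* If $m=3$, there are none. Otherwise, let $b=\lfloor m/2\rfloor\ge2$ and read row numbers modulo $2b$. Center the first $\min\{g',b\}$ blocks on rows $2i$, $i=0,1,\dots$, with further points in rows $2i+2$ and $2i+3$. This uses at most three slots in each even row and two in each odd row, and it leaves the last row empty if $m$ is odd. By (9), these blocks fit for $m\ge5$. For $m=4$, the one block uses $(2,1,1,1)$ slots and also fits.

Blocks remain only if $m\equiv5\pmod6$ and $m\ge11$, and then at most $b$ remain. Center them again on rows $2i$, with further points in rows $2i+3$ and $2i+5$. No row now uses more than $5\le B$ slots, and the last row is still empty.

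*Placing the other conditions.* By (10), there are $\Phi=mB-1-5g'\ge2\pi+g$ free slots. No row has more than $\lceil\Phi/2\rceil$ of them. This is immediate when $\Phi\ge2B-1$, which is equivalent to $B\ge5\gamma_{m-2}$. By (9), the only other cases are $(m,B)=(4,2)$ and $(5,3)$. There the numbers of free slots are $(0,1,1,0)$ and $(0,1,0,1,2)$, and the assertion holds.

List the free slots row by row, and give the $l$-th pair the slots numbered $l$ and $l+\lceil\Phi/2\rceil$. These lie in different rows. Fill all remaining slots with singles, of which there are at least $g$.

*Independence.* We show that, for small $\eta\neq0$, these $mB-1$ conditions have only the zero solution in $W$. Otherwise, normalized solutions $f_\eta$ converge along a sequence $\eta\to0$ to some $f\ne0$.

Each row $2i<m-1$ gives $B$ zeros of $f_\eta(\cdot,i)$, counted with multiplicity. Hence $y-i$ divides $f_\eta$. Each slot of row $2i+1$ then gives a zero of $f_\eta/(y-i)$, and these zeros tend to distinct points of $y=i$. If row $2i+1$ is not the last, it follows that $(y-i)^2$ divides $f$. Thus
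$$f=\chi(x)\prod_{j=0}^{m-2}\big(y-\lfloor j/2\rfloor\big).$$
The missing monomial in $W$ forces $\deg\chi\le B-2$. The last row, whether odd or even, supplies $B-1$ distinct zeros of $\chi$. So $f=0$, a contradiction. Discarding the surplus singles proves the lemma. ∎

*Proof of Lemma 4 for $n=3$.* Take $\varrho(x)=x^{e-1}$. To a point $P_j=(x_j,y_j)\in\Sigma$ and its parameter $t_j$, associate
$$P_j^*=(y_j-t_j,\ x_j+t_j).$$
As $t_j$ varies, $P_j^*$ runs over the line $x+y=x_j+y_j$. We can therefore realize the configuration of Lemma 6 as follows:

- A block has center $P_{2i-1}=P_{2i}$ and further points $P_{2i-1}^*$ and $P_{2i}^*$.
- A single is $P_j^*$, where $2g'<j\le2g'+g$ and $P_j$ lies on the graph of $\varrho$. This is possible because $x+\varrho(x)$ is nonconstant.
- A pair is $\{P_j,P_j^*\}$ for one of the remaining indices.

Perturb the $P_j$ and $t_j$ slightly, keeping these incidences and the independence. We may then assume that the $t_j$ are distinct, that $P_j^*\ne P_j$, and that the $g$ points on the graph are distinct. We may also assume that all points of the configuration lie off the graph. Choose the remaining $R_j$ as further distinct points of the graph.

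In (5), take $\lambda=1/\epsilon$ and $c=(1,-1,0)/\epsilon$. As $\epsilon\to0$,
$$q\big(t_j+\epsilon s/\dot\Omega(t_j)\big)\to(x_j,y_j,x_jy_j)+s(1,-1,t_j)$$
locally uniformly in $s$. On the limiting line, $\psi=s(s+t_j+x_j-y_j)$. Its second root is simple and corresponds to $P_j^*$. Hence, for small $\epsilon$, the curve $q$ meets $\Sigma$ transversally near each $P_j^*$. The conditions remain independent when the $P_j^*$ are replaced by these intersection points.

Also, for small $\epsilon$, the two velocities of $q$ at $P_{2i}$ and the vector $w_i=\mathbf e_1$ span $\mathbb C^3$. Thus $\nabla F(P_{2i})=0$ for all $F\in K$. Fix such an $\epsilon$.

Let $F\in K$. Since $F$ vanishes on $r$,
$$F(x,y,xy)=(y-\varrho(x))\,f(x,y),\qquad\deg_xf<B,\quad\deg_yf<m.$$
The polynomial $f$ satisfies all the block, pair, and single conditions. It remains to check that $f\in W$.

The coefficient of $t^{md'}$ in $F\circ q$ shows that $F$ has no $z^m$ term. Let $\beta_1$ and $\beta_2$ be its coefficients of $xz^{m-1}$ and $yz^{m-1}$. The coefficient of $t^{md'-1}$ in $F\circ q$ gives $\beta_1-\beta_2=0$. The coefficient of $s^{me-1}$ in $F\circ r$ gives $\beta_2=0$ if $e>2$, and $\beta_1+\beta_2=0$ if $e=2$. In either case the system is nonsingular, so $\beta_1=0$. But $\beta_1$ is the coefficient of $x^my^{m-1}$ in $F(x,y,xy)$, which is a nonzero multiple of the coefficient of $x^{B-1}y^{m-1}$ in $f$. Hence $f\in W$.

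By (10), $\dim K|_\Sigma\le\Delta$. The argument used only simple roots, nonzero determinants, and points lying off the graph. These properties persist on a neighborhood in $U$. This proves Lemma 4, and with it Proposition 3. ∎
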